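\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hspace*{\fill}\rule{0.5em}{0.5em}\par}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of the Mean Square Small Gain Theorem for Continuous-time Linear Systems with Independent Channel Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns an internally stable, strictly proper, finite-dimensional linear system whose feedback channels are multiplied by independent white noises, interpreted in the sense of It\^o. A theorem of Pushpak, Diwadkar, and Vaidya characterizes mean square exponential stability of this loop by a linear matrix inequality, by the spectral radius of a matrix of squared $\mathcal{H}_2$ norms weighted by the variances, and, for equal variances, by a scaled mean square norm. We give a self-contained proof of the whole theorem as one cycle of four short implications. Apart from the covariance equation and basic linear algebra, the only tool is an integral identity given by the fundamental theorem of calculus. No Lyapunov function, duality argument, Schur complement, or Perron--Frobenius theory is needed. The scaled norm condition is obtained for unequal variances as well.
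\end{abstract}

\section{Introduction}

Linear systems with multiplicative white noise have been studied for more than fifty years, and they are now a standard model for feedback over unreliable channels. Tests for their mean square stability are of two kinds. State space tests ask for a solution of a linear matrix inequality (LMI). Input-output tests ask that a loop gain, computed from the noise-free system, be less than one. The mean square small gain theorem says that both kinds are exact. This note is about the proof of that theorem in continuous time.

The input-output viewpoint goes back to the frequency domain criteria of Willems and Blankenship \cite{WB} and the algebraic criterion of Levit and Yakubovich \cite{LY}. In \cite{Levit}, Levit characterizes stability by the spectrum of a finite-dimensional operator built from the responses of the deterministic part and the noise statistics. Stability radii under stochastic perturbations are treated in \cite{EP,HP}. On the state space side, Schneider's theorem on positive operators \cite{Schneider} connects Lyapunov inequalities with spectral radii. Its role in stochastic control is developed in \cite{Damm}.

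For discrete-time systems, the small gain theorem is given by Lu and Skelton \cite{LS} and, in the setting of fading channels, by Elia \cite{Elia}. In \cite[Theorem 14]{PDV}, Pushpak, Diwadkar, and Vaidya state the continuous-time version considered here. Bamieh and Filo \cite{BF,FB} allow correlated noises and dispense with state space models, with stability defined as boundedness of variances. More recently, Briat \cite{Briat} obtains a spectral radius criterion for exponential stability on Hilbert spaces. Appleby and Tai \cite{AT} study delayed diffusion terms through the Laplace transform of a second moment equation.

The contribution of this note is a short proof of every assertion of \cite[Theorem 14]{PDV}, under the same hypotheses: a Hurwitz and strictly proper nominal system, independent It\^o noises, and a square integrable initial state independent of the noises. The conditions in the theorem can be ordered as
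\[
\text{stability}\ \Rightarrow\ \text{LMI}\ \Rightarrow\ \text{scaled norm}<1\ \Rightarrow\ \text{spectral radius}<1,
\]
and in this direction each step is a brief computation. Duality and Perron--Frobenius theory enter when the arrows are reversed one at a time. We reverse none of them. Instead, we return from the last condition to the first by showing that the covariance equation has no eigenvalue in the closed right half plane. The triangle inequality suffices for this, because the square of a real impulse response is nonnegative.

The theorem is not new, and the devices we use are classical. Integrating the covariance over time is the usual converse Lyapunov construction. The slack variables $\alpha_\ell$ and the scaling by $\sqrt{\alpha_\ell}$ are taken from \cite{Elia,PDV}. Treating second moments as the signals of a deterministic feedback loop is the viewpoint of \cite{WB,BF,FB}, and a relation between the loop gain and the resolvent of the covariance generator appears in \cite[Section 5.2]{Briat}. Our last step combines two familiar facts: a system with a nonnegative impulse response has its largest gain at zero frequency (see \cite{Rantzer}), and entrywise domination of matrices bounds their eigenvalues \cite[Section 8.1]{HJ}. What we offer is an arrangement of these devices in which nothing else is required.

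\section{Preliminaries and Definitions}

This section defines stability and derives the covariance equation. Consider the It\^o equation
\begin{equation}
dx = Ax\,dt+\sum_{\ell=1}^m \sigma_\ell N_\ell x\,d\Delta_\ell ,
\label{sde}
\end{equation}
where $A,N_\ell\in\mathbb{R}^{n\times n}$, $\sigma_\ell>0$, and $\Delta_1,\dots,\Delta_m$ are independent standard Wiener processes. We call $x(0)$ \emph{admissible} if it has a finite second moment and is independent of $(\Delta_1,\dots,\Delta_m)$. By the standard existence theorem \cite[Section 2.3]{Mao}, each admissible $x(0)$ gives a unique continuous adapted solution, and $E[\sup_{s\le t}\|x(s)\|^2]<\infty$ for every $t\geq 0$.

\begin{notation}
The symbols $\succ$ and $\succeq$ refer to the definite and semidefinite order on symmetric matrices. Inequalities between vectors are entrywise, and $|v|$ is the vector of moduli of the entries of $v$. For a square matrix, $\rho(\cdot)$ is the spectral radius and $\|\cdot\|_\infty$ is the largest absolute row sum.
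\end{notation}

\begin{definition}[Mean Square Exponential Stability]
\label{def_mses}
System \eqref{sde} is called mean square exponentially stable if, for some $\beta_1,\beta_2>0$,
\[
E\|x(t)\|^2\le \beta_1e^{-\beta_2t}\,E\|x(0)\|^2
\]
for all $t\ge0$ and all admissible $x(0)$.
\end{definition}

The next lemma is standard, and it is the only use of stochastic calculus in this note.

\begin{lemma}
\label{lem_cov}
For admissible $x(0)$, the matrix $Q(t)=E[x(t)x(t)^\top]$ satisfies $\dot Q=\mathcal{L}(Q)$, where
\[
\mathcal{L}(X):=AX+XA^\top+\sum_{\ell=1}^m\sigma_\ell^2N_\ell XN_\ell^\top .
\]
\end{lemma}

\begin{pf}
By It\^o's product rule,
\[
x(t)x(t)^\top-x(0)x(0)^\top-\int_0^t\mathcal{L}\big(x(s)x(s)^\top\big)\,ds
\]
is a local martingale that starts at zero. On $[0,T]$ it is bounded by a constant times the integrable variable $\sup_{s\le T}\|x(s)\|^2$, so it is a martingale. Taking expectations gives $Q(t)=Q(0)+\int_0^t\mathcal{L}(Q(s))\,ds$.
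\end{pf}

\section{Stochastic Uncertainty Modeling}

We use the model of \cite{PDV}. The nominal system is
\[
\mathbb{G}:\qquad \dot x=Ax+Bw,\qquad z=Cx,
\]
with $x\in\mathbb{R}^n$ and $w,z\in\mathbb{R}^m$. Let $B_\ell$ be the $\ell$th column of $B$, and let $C_\ell$ be the $\ell$th row of $C$. Closing each channel by $w_\ell\,dt=\sigma_\ell z_\ell\,d\Delta_\ell$ gives the feedback interconnection
\begin{equation}
dx=Ax\,dt+\sum_{\ell=1}^m\sigma_\ell B_\ell C_\ell x\,d\Delta_\ell .
\label{loop}
\end{equation}
This is \eqref{sde} with $N_\ell=B_\ell C_\ell$. Since $C_\ell XC_\ell^\top$ is a scalar, the operator of Lemma \ref{lem_cov} becomes
\begin{equation}
\mathcal{L}(X)=AX+XA^\top+\sum_{\ell=1}^m\big(\sigma_\ell^2\,C_\ell XC_\ell^\top\big)B_\ell B_\ell^\top .
\label{L}
\end{equation}

\begin{remark}
In \cite{PDV}, the matrices $A$, $B$, $C$ are assembled from a strictly proper plant, a strictly proper controller, and the mean gains of the channels between them. We do not use this block structure.
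\end{remark}

\section{Mean Square Stability Analysis}

We first recall the norm that appears in the theorem. Let $G_{ij}$ be the transfer function of $\mathbb{G}$ from input $j$ to output $i$, and let $g_{ij}(t)=C_ie^{At}B_j$ be its impulse response.

\begin{definition}[Mean Square Norm \cite{Elia,PDV}]
\label{def_norm}
For $A$ Hurwitz,
\[
\|G_{ij}\|_2^2=\int_0^\infty g_{ij}(t)^2\,dt,\qquad
\|\mathbb{G}\|_{MS}^2=\max_{1\le i\le m}\sum_{j=1}^m\|G_{ij}\|_2^2 .
\]
\end{definition}

\begin{assumption}
\label{ass}
The matrix $A$ is Hurwitz, and the initial state is admissible.
\end{assumption}

Assumption 10 of \cite{PDV} also lists stabilizability, detectability, and strict properness of $\mathbb{G}$. The first two hold because $A$ is Hurwitz, and the third is part of the model.

Define the $m\times m$ matrices
\[
\tilde G=\big[\|G_{ij}\|_2^2\big]_{i,j},\qquad
\Sigma=\diag(\sigma_1,\dots,\sigma_m),\qquad
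\tilde\Sigma=\Sigma^2,\qquad
M=\tilde\Sigma\tilde G .
\]
The matrix $M$ has nonnegative entries and is similar to $\tilde G\tilde\Sigma$. Throughout, $\theta=\diag(\theta_1,\dots,\theta_m)$ ranges over diagonal matrices with all $\theta_i>0$. The $(i,j)$ entry of the scaled system $\theta^{-1}\Sigma\mathbb{G}\theta$ is $\sigma_iG_{ij}\theta_j/\theta_i$, so Definition \ref{def_norm} reads
\begin{equation}
\|\theta^{-1}\Sigma\mathbb{G}\theta\|_{MS}^2
=\max_i\frac{1}{\theta_i^2}\sum_{j=1}^mM_{ij}\theta_j^2
=\|\theta^{-2}M\theta^2\|_\infty .
\label{rowsum}
\end{equation}

The following identity connects the state space data with $M$.

\begin{lemma}
\label{lem_id}
Let $A$ be Hurwitz. For every $X\in\mathbb{C}^{n\times n}$ and every $\lambda\in\mathbb{C}$ with $\operatorname{Re}\lambda\ge0$,
\begin{equation}
X=\int_0^\infty e^{-\lambda t}\,e^{At}\big(\lambda X-AX-XA^\top\big)e^{A^\top t}\,dt .
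\label{id}
\end{equation}
\end{lemma}

\begin{pf}
The integrand is minus the derivative of $e^{-\lambda t}e^{At}Xe^{A^\top t}$, which equals $X$ at $t=0$ and decays exponentially.
\end{pf}

We can now state and prove the main result. Conditions (a)--(c), together with the final assertion, form \cite[Theorem 14]{PDV}.

\begin{theorem}
\label{main}
Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{loop} is mean square exponentially stable.
\item[(b)] There are $\mathcal{Q}\succ0$ and $\alpha_1,\dots,\alpha_m>0$ such that
\begin{equation}
A\mathcal{Q}+\mathcal{Q}A^\top+\sum_{\ell=1}^m\alpha_\ell B_\ell B_\ell^\top\prec0,
\qquad
\alpha_\ell>\sigma_\ell^2\,C_\ell\mathcal{Q}C_\ell^\top\quad(\ell=1,\dots,m).
\label{lmi}
\end{equation}
\item[(c)] $\rho(\tilde G\tilde\Sigma)<1$.
\item[(d)] $\inf_\theta\|\theta^{-1}\Sigma\mathbb{G}\theta\|_{MS}^2<1$.
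\end{enumerate}
In particular, when $\sigma_1=\dots=\sigma_m=\sigma$, system \eqref{loop} is mean square exponentially stable exactly when
\[
\sigma^2\inf_\theta\|\theta^{-1}\mathbb{G}\theta\|_{MS}^2<1 .
\]
\end{theorem}

\begin{pf}
$(a)\Rightarrow(b)$.
Let $Q(t)$ be the sum of the matrices $E[x(t)x(t)^\top]$ over the $n$ solutions that start at the standard basis vectors. Then $Q(0)=I$ and $Q(t)\succeq0$, and $Q(t)$ decays exponentially by (a). Hence $\mathcal{Q}:=\int_0^\infty Q(t)\,dt$ exists and is positive definite. Integrating $\dot Q=\mathcal{L}(Q)$ gives $\mathcal{L}(\mathcal{Q})=-I$. Put $\alpha_\ell=\sigma_\ell^2C_\ell\mathcal{Q}C_\ell^\top+\epsilon$ with $\epsilon>0$. By \eqref{L}, the matrix in \eqref{lmi} equals $-I+\epsilon BB^\top$, which is negative definite for small $\epsilon$.

\smallskip
$(b)\Rightarrow(d)$.
Apply \eqref{id} with $\lambda=0$ and $X=\mathcal{Q}$. Since $-A\mathcal{Q}-\mathcal{Q}A^\top\succeq\sum_j\alpha_jB_jB_j^\top$, we have, for each $i$,
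\[
\alpha_i>\sigma_i^2\,C_i\mathcal{Q}C_i^\top
\ge\sigma_i^2\sum_{j=1}^m\alpha_j\int_0^\infty g_{ij}(t)^2\,dt
=\sum_{j=1}^mM_{ij}\alpha_j .
\]
So the quantity in \eqref{rowsum} is less than one for $\theta_i=\sqrt{\alpha_i}$.

\smallskip
$(d)\Rightarrow(c)$.
For every $\theta$, we have $\rho(\tilde G\tilde\Sigma)=\rho(\theta^{-2}M\theta^2)\le\|\theta^{-2}M\theta^2\|_\infty$. Now use \eqref{rowsum}.

\smallskip
$(c)\Rightarrow(a)$.
Suppose that $\mathcal{L}(X)=\lambda X$ with $X\in\mathbb{C}^{n\times n}$ and $\operatorname{Re}\lambda\ge0$, and put $v_i=\sigma_i^2C_iXC_i^\top$. By \eqref{L},
\begin{equation}
\lambda X-AX-XA^\top=\sum_{j=1}^m v_jB_jB_j^\top .
\label{eig}
\end{equation}
Insert this in \eqref{id}, and multiply by $\sigma_i^2C_i$ on the left and by $C_i^\top$ on the right. Since $|e^{-\lambda t}|\le1$,
\[
|v_i|=\bigg|\sigma_i^2\sum_{j=1}^m v_j\int_0^\infty e^{-\lambda t}g_{ij}(t)^2\,dt\bigg|
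\le\sum_{j=1}^mM_{ij}|v_j| .
\]
As $M$ is nonnegative, iteration gives $|v|\le M^k|v|$ for every $k$. By (c), $M^k\to0$, so $v=0$. Then \eqref{eig} and \eqref{id} give $X=0$.

Thus every eigenvalue of $\mathcal{L}$ has negative real part. There are therefore $K,\beta>0$ such that all solutions of $\dot Q=\mathcal{L}(Q)$ satisfy $\|Q(t)\|_F\le Ke^{-\beta t}\|Q(0)\|_F$ in the Frobenius norm. For $Q\succeq0$ we have $\|Q\|_F\le\tr Q\le\sqrt n\,\|Q\|_F$, so Lemma \ref{lem_cov} gives (a) with $\beta_1=\sqrt n\,K$ and $\beta_2=\beta$.

\smallskip
The final assertion is $(a)\Leftrightarrow(d)$ for $\Sigma=\sigma I$.
\end{pf}

\begin{remark}
The first step uses only deterministic initial states, and the last step covers all admissible ones. The theorem is therefore unchanged if Definition \ref{def_mses} is restricted to deterministic $x(0)$.
\end{remark}

\begin{remark}
With equal variances, (c) and (d) agree for every $\sigma>0$. Hence
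\begin{equation}
\inf_\theta\|\theta^{-1}\mathbb{G}\theta\|_{MS}^2=\rho(\tilde G),
\label{cw}
\end{equation}
and the critical variance of \cite[Remark 15]{PDV} is $1/\rho(\tilde G)$, read as $\infty$ when $\rho(\tilde G)=0$. Equation \eqref{cw} is the Collatz--Wielandt formula for $\tilde G$, obtained here as a consequence of the proof. Reducible matrices need no separate treatment. For example,
\[
A=-\tfrac12I,\quad B=I,\quad C=\begin{bmatrix}1&1\\0&1\end{bmatrix}
\qquad\text{give}\qquad
\tilde G=C,\quad \|\theta^{-1}\mathbb{G}\theta\|_{MS}^2=1+\theta_2^2/\theta_1^2 .
\]
This $\tilde G$ has no positive eigenvector, and the infimum in \eqref{cw} is not attained. The loop is stable exactly when $\sigma^2<1$.
\end{remark}

\subsection{Comparison with earlier proofs}

In \cite{PDV}, the covariance equation is followed by three auxiliary results. Theorem 11 there characterizes stability by an inequality for the adjoint of $\mathcal{L}$, using a Lyapunov function, vectorization, and the adjoint differential equation. Lemma 12 passes to the dual inequality and then to \eqref{lmi}. Lemma 13 expresses the scaled norm as an LMI problem through Schur complements. The equivalence of (b) and (c) is then referred to the theory of nonnegative matrices. The proof above uses none of these results, and its only auxiliary step after the covariance equation is Lemma \ref{lem_id}.

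The quickest earlier route known to us goes through positive operators \cite{Schneider,Damm}. Write $\mathcal{L}=\mathcal{L}_A+\Pi$, where $\mathcal{L}_A(X)=AX+XA^\top$. For $A$ Hurwitz, that theory shows the equivalence of three statements: $\mathcal{L}$ is stable; $\mathcal{L}(\mathcal{Q})\prec0$ for some $\mathcal{Q}\succ0$; and $\rho(\mathcal{L}_A^{-1}\Pi)<1$. This result contains most of the difficulty, and its usual proof rests on the Perron--Frobenius theorem for cones. One must then identify $\rho(\mathcal{L}_A^{-1}\Pi)$ with $\rho(M)$ and invoke \eqref{cw} for the scaled norm.

That route can be made elementary, but three converse arguments remain. One constructs a positive vector from (c), builds a strictly feasible $\mathcal{Q}$ from that vector, and deduces decay from $\mathcal{Q}$ by duality or by order preservation of $e^{t\mathcal{L}}$. The single estimate $|v|\le M|v|$ replaces all three. It applies to any complex eigenmatrix, so we never need to know that the leading eigenvalue of $\mathcal{L}$ is real or that it has a semidefinite eigenmatrix.

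The input-output theory of \cite{BF}, extended to continuous time in \cite{FB}, uses monotone matrix-valued feedback systems and Perron--Frobenius eigenmatrices. The framework of \cite{Briat} is that of positive semigroups on trace-class operators. These works cover models that we do not treat, and we compare only with their stated methods. Our argument depends on the finite state dimension and on the channels being scalar and independent, which reduces the loop to an entrywise inequality between vectors.

\section{Conclusion}

For a Hurwitz, strictly proper nominal system with independent It\^o channel noises, the mean square small gain theorem of \cite{PDV} follows from the covariance equation and the identity \eqref{id}. Integrating the covariance solves the LMI. At $\lambda=0$, the identity turns a solution of the LMI into a diagonal scaling, which bounds the spectral radius. For $\operatorname{Re}\lambda\ge0$, the same identity shows that a spectral radius below one excludes unstable modes of the covariance equation, and this closes the cycle.

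\begin{thebibliography}{99}

\bibitem{WB}
J.~C. Willems and G.~L. Blankenship, ``Frequency domain stability criteria for stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~4, pp. 292--299, 1971.

\bibitem{LY}
M.~V. Levit and V.~A. Yakubovich, ``Algebraic criterion for stochastic stability of linear systems with parametric action of the white noise type,'' \emph{J. Appl. Math. Mech.}, vol.~36, 1972.

\bibitem{Levit}
M.~V. Levit, ``Stability of linear multi-dimensional stochastic systems with white noise,'' \emph{Avtomat. i Telemekh.}, no.~10, pp. 38--50, 1977; English translation in \emph{Autom. Remote Control}, vol.~38, no.~10, pp. 1458--1469.

\bibitem{EP}
A.~El~Bouhtouri and A.~J. Pritchard, ``Stability radii of linear systems with respect to stochastic perturbations,'' \emph{Systems Control Lett.}, vol.~19, pp. 29--33, 1992.

\bibitem{HP}
D.~Hinrichsen and A.~J. Pritchard, ``Stability radii of systems with stochastic uncertainty and their optimization by output feedback,'' \emph{SIAM J. Control Optim.}, vol.~34, no.~6, pp. 1972--1998, 1996.

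\bibitem{Schneider}
H.~Schneider, ``Positive operators and an inertia theorem,'' \emph{Numer. Math.}, vol.~7, pp. 11--17, 1965.

\bibitem{Damm}
T.~Damm, \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.

\bibitem{LS}
J.~Lu and R.~E. Skelton, ``Mean-square small gain theorem for stochastic control: discrete-time case,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~3, pp. 490--494, 2002.

\bibitem{Elia}
N.~Elia, ``Remote stabilization over fading channels,'' \emph{Systems Control Lett.}, vol.~54, no.~3, pp. 237--249, 2005.

\bibitem{PDV}
S.~Pushpak, A.~Diwadkar, and U.~Vaidya, ``Mean square stability analysis of stochastic continuous-time linear networked systems,'' arXiv:1602.02857.

\bibitem{BF}
B.~Bamieh and M.~Filo, ``An input-output approach to structured stochastic uncertainty,'' arXiv:1806.07473.

\bibitem{FB}
M.~Filo and B.~Bamieh, ``An input-output approach to structured stochastic uncertainty in continuous time,'' arXiv:1806.09091.

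\bibitem{Briat}
C.~Briat, ``Covariance systems on Hilbert spaces,'' arXiv:2612.42325.

\bibitem{AT}
J.~A.~D. Appleby and W.~Tai, ``Mean-square stability of multidimensional stochastic differential equations with delayed diffusion,'' arXiv:2611.41575.

\bibitem{Rantzer}
A.~Rantzer, ``Scalable control of positive systems,'' \emph{European J. Control}, vol.~24, pp. 72--80, 2015.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\bibitem{Mao}
X.~Mao, \emph{Stochastic Differential Equations and Applications}, 2nd~ed. Horwood, 2007.

\end{thebibliography}

\end{document}
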